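\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sol}{\mathrm{Sol}(P,u_0)}

\title{A Short Proof of the Solution Properties of\\
Convex Sweeping Processes with Velocity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thieu's theorems on the sensitivity, boundedness, closedness, and convexity
of the solutions of a sweeping process with velocity constraint are derived
from a single inequality. The main step is an exact formula that gives all
solutions in terms of any one of them. The formula also removes several
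hypotheses and answers the two questions left open by Thieu.
\end{abstract}

\noindent\textbf{AMS classification:} 49J40 $\cdot$ 47J20 $\cdot$ 47J22
$\cdot$ 34G25

\section{Introduction}

In a sweeping process with velocity constraint, the moving set restricts the
derivative of the state instead of the state itself. Such models go back to
Siddiqi and Manchanda~\cite{SM}. They extend evolution variational
inequalities from mechanics and have been applied to electrical
circuits~\cite{AHT,AL}.

We work with the model of Adly, Haddad and Thibault~\cite{AHT}. Its data are
a real Hilbert space $\cH$, a number $T>0$, nonempty sets $C(t)\subset\cH$
for $t\in[0,T]$, a continuous function $f:[0,T]\to\cH$, and two bounded
linear operators $A_0,A_1$ on $\cH$, both symmetric and positive
semidefinite. One seeks an absolutely continuous function $u:[0,T]\to\cH$
with
\begin{equation}\label{P}
\left\{
\begin{array}{l}
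A_1\dot u(t)+A_0u(t)-f(t)\in-\mathcal N_{C(t)}(\dot u(t))
\quad\text{a.e. }t\in[0,T],\\
u(0)=u_0.
\end{array}\right.\tag{P}
\end{equation}
These functions form the solution set $\Sol$.

For closed convex constraint sets, existence theorems were proved
in~\cite{AHT} when the sets are bounded, by Adly and Le~\cite{AL} when $A_1$
is semicoercive, and by Adly, Thieu and Yen~\cite{ATY} under a
Lipschitz-like condition on $C$. The solution set itself was studied by
Thieu~\cite{Thieu}. The main result of that paper consists of four
properties, established in nine theorems. We prove all nine, as follows.

\begin{center}
\small
\begin{tabular}{llll}
\hline
Property & Theorems in \cite{Thieu} & Here & Hypotheses removed\\
\hline
Sensitivity & 3.1, 3.2 & \ref{thm:sens} & \\
Boundedness & 4.2, 4.4, 4.5 & \ref{thm:bdd} & Lipschitz-likeness of $C$\\
Closedness & 5.2 & \ref{thm:closed} & \\
Convexity, outer estimate & 6.1, 6.2, 6.3
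  & \ref{thm:convex}, \ref{thm:outer}
  & $A_0=0$; $A_1=0$, $f(t)\perp\ker A_0$\\
\hline
\end{tabular}
\end{center}

The only earlier proofs known to us are those of~\cite{Thieu}, where each
property has its own argument. For unbounded constraint sets, boundedness is
obtained by constructing bounded test points (in one case by a finite
covering of $[0,T]$), solving a quadratic inequality, and applying a
Gronwall-type lemma. Closedness is obtained by extracting an almost
everywhere convergent subsequence and passing to the limit in a variational
inequality. Convexity is obtained in two special cases, one by Minty's lemma
and the other by a direct computation.

Our purpose is to replace these arguments by one formula
(Theorem~\ref{thm:formula}). If $u$ solves~\eqref{P}, then the solutions are
exactly the absolutely continuous functions $v$ with $v(0)=u_0$ such that,
almost everywhere,
\[
\dot v\in C(t),\qquad A_0\dot v=A_0\dot u,\qquad A_1\dot v=A_1\dot u,
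\qquad\langle f,\dot v\rangle=\langle f,\dot u\rangle .
\]
The three equations are affine in $\dot v$ and do not contain $v$, which
gives closedness and convexity. The equation $A_1\dot v=A_1\dot u$ gives
boundedness.

Two known ideas lie behind the formula. The first is the classical energy
comparison of two solutions, which is the usual route to uniqueness results
such as~\cite[Theorem~5.2]{AHT}. It is used in~\cite[Section~3]{Thieu}, and
the equality $A_0v=A_0u$ already occurs in the proof
of~\cite[Theorem~6.2]{Thieu}. The second is due to
Mangasarian~\cite{Mangasarian} (see also Burke and Ferris~\cite{BF}): the
gradient of a convex objective function is constant on the set of
constrained minimizers, so one minimizer determines all the others. For
$A_0=0$, our formula is Mangasarian's description of the solutions of a
convex quadratic program, applied at each time. What we add is that a
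description of this kind holds for every $A_0$, and that it yields the
theorems above. No result of these papers is used in our proofs.

Section~\ref{sec:prelim} contains the notation and the energy inequality,
and Section~\ref{sec:sens} deals with sensitivity. The formula is proved in
Section~\ref{sec:formula}. Boundedness, closedness, and convexity are
deduced from it in Sections~\ref{sec:bdd}--\ref{sec:convex}, the last of
which also answers the open questions of~\cite{Thieu}.

\section{Preliminaries}\label{sec:prelim}

The space $\cH$ need not be separable. We use two standard facts. First, an
absolutely continuous function $x:[0,T]\to\cH$ is differentiable almost
everywhere, $\dot x$ is Bochner integrable, and
\begin{equation}\label{eq:ftc}
x(t)=x(0)+\int_0^t\dot x(\tau)\,d\tau\qquad\forall t\in[0,T];
\end{equation}
see~\cite[Section~1.4]{CH}. Second, for $i=0,1$,
\begin{equation}\label{eq:ker}
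\langle A_ix,x\rangle=0\quad\Longrightarrow\quad A_ix=0,
\end{equation}
by the Cauchy--Schwarz inequality
$\langle A_ix,y\rangle^2\le\langle A_ix,x\rangle\langle A_iy,y\rangle$.

We write $\mathcal C^0$ and $W^{1,1}$ for the spaces of continuous and of
absolutely continuous functions from $[0,T]$ to $\cH$, with the norms
\[
\|x\|_{\mathcal C^0}=\max_{t\in[0,T]}\|x(t)\|,\qquad
\|x\|_{W^{1,1}}=\int_0^T\big(\|x(t)\|+\|\dot x(t)\|\big)\,dt .
\]
For $x_0\in\cH$ and an arbitrary family of sets $F(t)\subset\cH$, put
\[
\cS(x_0,F)=\{x\in W^{1,1}\mid x(0)=x_0,\ \dot x(t)\in F(t)
\text{ a.e. }t\in[0,T]\}.
\]

The normal cone $\mathcal N_\Omega(x)$ is empty if $x\notin\Omega$.
Otherwise, it consists of the vectors $\xi$ with
$\langle\xi,z-x\rangle\le0$ for all $z\in\Omega$. We use this definition for
any set $\Omega\subset\cH$, so convexity is not needed before
Section~\ref{sec:convex}. With
\[
r_u(t):=A_1\dot u(t)+A_0u(t)-f(t),
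\]
the inclusion in~\eqref{P} says precisely that
\begin{equation}\label{eq:min}
\dot u(t)\ \text{ minimizes }\ z\mapsto\langle r_u(t),z\rangle\
\text{ over }\ C(t)\qquad\text{a.e. }t\in[0,T].
\end{equation}

The following assumptions keep the labels they have in~\cite{Thieu}. Each is
in force only where it is mentioned.
\begin{description}
\item[(H1)] Every $C(t)$ is closed and convex.
\item[(H2a)] For some continuous $g:[0,T]\to\mathbb R$, the Hausdorff
distance between $C(s)$ and $C(t)$ is at most $|g(s)-g(t)|$ for all $s,t$.
\item[(H3a)] $\sup\{\|x\|\mid x\in C(0)\}<\infty$.
\item[(H3b)] For some $c_1,c_2>0$, every $x\in C(0)$ satisfies
$c_1\|x\|^2\le\langle A_1x,x\rangle+c_2$.
\item[(H3c)] For some $c_1,c_2>0$, the same inequality holds on
$\bigcup_{t\in[0,T]}C(t)$.
\end{description}

\begin{lemma}\label{lem:energy}
Let $u,v$ solve~\eqref{P}, possibly with different initial values, and let
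$w=v-u$. Then, for all $t\in[0,T]$,
\begin{equation}\label{eq:energy}
\langle A_0w(t),w(t)\rangle
+2\int_0^t\langle A_1\dot w(\tau),\dot w(\tau)\rangle\,d\tau
\le\|A_0\|\,\|w(0)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $E=\langle A_0w,w\rangle$ is absolutely continuous, and
$\dot E=2\langle A_0w,\dot w\rangle$ a.e. By~\eqref{eq:min}, we have
$\langle r_v,\dot w\rangle\le0\le\langle r_u,\dot w\rangle$ a.e. Hence
\[
\dot E+2\langle A_1\dot w,\dot w\rangle
=2\langle r_v-r_u,\dot w\rangle\le0\qquad\text{a.e.}
\]
Since $\dot E$ is integrable and the second term is nonnegative, we may
integrate over $[0,t]$. It remains to use $E(0)\le\|A_0\|\|w(0)\|^2$.
\end{proof}

\section{Sensitivity with respect to the Initial Value}\label{sec:sens}

Each term on the left of~\eqref{eq:energy} gives one Lipschitz estimate.
This is the argument of~\cite[Section~3]{Thieu} in condensed form, and we
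claim no novelty for it.

\begin{theorem}\label{thm:sens}
Let $\Sol\ne\emptyset$ for all $u_0\in C(0)$. Suppose that, for some
$i\in\{0,1\}$ and $\alpha_i>0$, one has
$\langle A_ix,x\rangle\ge\alpha_i\|x\|^2$ on $\cH$. Then the solution is
unique for each $u_0\in C(0)$, and the solution map
$C(0)\to\mathcal C^0$ is Lipschitz with constant $L_i$, where
\[
L_0=\sqrt{\frac{\|A_0\|}{\alpha_0}},\qquad
L_1=1+\sqrt{\frac{T\|A_0\|}{2\alpha_1}} .
\]
\end{theorem}

\begin{proof}
Let $w$ be as in Lemma~\ref{lem:energy}. For $i=0$, the lemma gives
$\alpha_0\|w(t)\|^2\le\|A_0\|\|w(0)\|^2$. For $i=1$, it gives
$2\alpha_1\int_0^T\|\dot w\|^2d\tau\le\|A_0\|\|w(0)\|^2$, while
\[
\|w(t)\|\le\|w(0)\|+\Big(T\int_0^T\|\dot w\|^2d\tau\Big)^{1/2}
\]
by~\eqref{eq:ftc} and the Cauchy--Schwarz inequality. In both cases,
$\|w\|_{\mathcal C^0}\le L_i\|w(0)\|$. Uniqueness is the case $w(0)=0$.
\end{proof}

\section{Representation of the Solution Set}\label{sec:formula}

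When the initial values coincide, both terms on the left
of~\eqref{eq:energy} vanish. This is enough to determine the solution set.

\begin{theorem}\label{thm:formula}
If $u\in\Sol$, then $\Sol=\cS(u_0,D)$, where
\begin{equation}\label{eq:D}
D(t):=C(t)\cap
\Big(\dot u(t)+\big(\ker A_0\cap\ker A_1\cap f(t)^\perp\big)\Big).
\end{equation}
\end{theorem}

Here and below, $\dot u(t)$ is taken to be $0$ on the null set where $u$ is
not differentiable.

\begin{proof}
Let $v\in W^{1,1}$ with $v(0)=u_0$, and put $w=v-u$. Each of the statements
$v\in\Sol$ and $v\in\cS(u_0,D)$ implies that
\begin{equation}\label{eq:inv}
A_0\dot w=A_1\dot w=0\qquad\text{a.e.}
\end{equation}
For the second, this is part of~\eqref{eq:D}. For the first,
\eqref{eq:energy} and~\eqref{eq:ker} give $A_1\dot w=0$ a.e.\ and
$A_0w\equiv0$, and we differentiate the latter identity. So it suffices to
prove that the two statements are equivalent when~\eqref{eq:inv} holds.

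In that case $A_0w\equiv0$, because $w(0)=0$, and therefore $r_v=r_u$ a.e.
Thus, by~\eqref{eq:min}, $v$ is a solution if and only if $\dot v(t)$
minimizes $\langle r_u(t),\cdot\rangle$ over $C(t)$ for a.e.\ $t$. As
$\dot u(t)$ is a minimizer, this means that $\dot v(t)\in C(t)$ and
$\langle r_u(t),\dot w(t)\rangle=0$ for a.e.\ $t$. By symmetry
and~\eqref{eq:inv},
\[
\langle r_u,\dot w\rangle
=\langle\dot u,A_1\dot w\rangle+\langle u,A_0\dot w\rangle
-\langle f,\dot w\rangle=-\langle f,\dot w\rangle\qquad\text{a.e.}
\]
Hence $v$ is a solution if and only if $\dot v(t)\in D(t)$ for a.e.\ $t$.
\end{proof}

The empty set is bounded, closed, and convex. In the remaining proofs we
therefore fix a solution $u\in\Sol$ and define $D$ by~\eqref{eq:D}.

\section{Boundedness of the Solution Set}\label{sec:bdd}

All solutions $v$ share the same function $A_1\dot v$. So we only have to
check that $\|A_1x\|$ controls $\|x\|$ on the constraint sets.

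\begin{theorem}\label{thm:bdd}
The set $\Sol$ is bounded in $\mathcal C^0$ and in $W^{1,1}$, for every
$u_0$, under each of the following conditions:
\begin{center}
{\rm(a)} {\rm(H2a)} and {\rm(H3a)};\qquad
{\rm(b)} {\rm(H2a)} and {\rm(H3b)};\qquad
{\rm(c)} {\rm(H3c)}.
\end{center}
\end{theorem}

\begin{proof}
Case (a) is contained in (b): take $c_1=1$ and
$c_2=1+\sup_{x\in C(0)}\|x\|^2$. Put $\delta=1+\max_t|g(t)-g(0)|$ in
case~(b), and $\delta=0$ in case~(c). Then every $x\in C(t)$ is within
distance $\delta$ of a point $y$ with
$c_1\|y\|^2\le\|A_1y\|\|y\|+c_2$. Either $\|y\|\le1$, or division by $\|y\|$
gives $c_1\|y\|\le\|A_1y\|+c_2$. Since
$\|A_1y\|\le\|A_1x\|+\delta\|A_1\|$, in both cases
\[
\|x\|\le a+\frac{\|A_1x\|}{c_1},\qquad\text{where }\
a:=1+\delta+\frac{c_2+\delta\|A_1\|}{c_1}.
\]
Let $v\in\Sol$. By Theorem~\ref{thm:formula}, $\dot v(t)\in C(t)$ and
$A_1\dot v(t)=A_1\dot u(t)$ a.e., so
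\[
\int_0^T\|\dot v\|\,dt\le M:=aT+\frac1{c_1}\int_0^T\|A_1\dot u\|\,dt<\infty .
\]
The number $M$ does not depend on $v$. By~\eqref{eq:ftc}, we get
$\|v\|_{\mathcal C^0}\le\|u_0\|+M$ and
$\|v\|_{W^{1,1}}\le T(\|u_0\|+M)+M$.
\end{proof}

\begin{remark}
Cases (a), (b), and (c) contain Theorems~4.2, 4.4, and~4.5 of~\cite{Thieu},
respectively. The last of those theorems also requires $C$ to be
Lipschitz-like, whereas (c) involves no regularity in $t$. Our constant $M$
is expressed through one solution. The Gronwall argument of~\cite{Thieu}
leads to a constant expressed through the data, which is not part of the
statements there.
\end{remark}

\section{Closedness of the Solution Set}\label{sec:closed}

Because of Theorem~\ref{thm:formula}, no limit has to be taken in the
differential inclusion~\eqref{P}. The following standard observation
suffices.

\begin{lemma}\label{lem:closed}
If every $F(t)$ is closed, then $\cS(x_0,F)$ is closed in $W^{1,1}$.
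\end{lemma}

\begin{proof}
Let $v_k\in\cS(x_0,F)$ converge to $v$ in $W^{1,1}$. By~\eqref{eq:ftc}, each
$y\in W^{1,1}$ satisfies
$\|y(0)\|\le T^{-1}\int_0^T\|y\|\,dt+\int_0^T\|\dot y\|\,dt$. Taking
$y=v_k-v$ shows that $v(0)=x_0$. The measurable function
$h=\inf_k\|\dot v_k-\dot v\|\ge0$ satisfies
$\int_0^Th\,dt\le\inf_k\int_0^T\|\dot v_k-\dot v\|\,dt=0$, so $h=0$ a.e.
Thus, for a.e.\ $t$, the point $\dot v(t)$ lies in the closure of
$\{\dot v_k(t)\mid k\ge1\}$, which is contained in $F(t)$.
\end{proof}

\begin{theorem}\label{thm:closed}
If every $C(t)$ is closed, in particular under {\rm(H1)}, then $\Sol$ is
closed in $W^{1,1}$ for every $u_0$.
\end{theorem}

\begin{proof}
Each $D(t)$ is the intersection of $C(t)$ with a closed affine subspace.
Apply Lemma~\ref{lem:closed} to $\Sol=\cS(u_0,D)$.
\end{proof}

\section{Convexity of the Solution Set}\label{sec:convex}

Theorem~6.1 of~\cite{Thieu} gives convexity when $A_0=0$. Theorem~6.3 there
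gives it when $A_1=0$ and $f(t)\perp\ker A_0$ for all $t$. Neither
restriction is needed.

\begin{theorem}\label{thm:convex}
If every $C(t)$ is convex, in particular under {\rm(H1)}, then $\Sol$ is
convex for every $u_0$.
\end{theorem}

\begin{proof}
Each $D(t)$ is convex, and hence so is $\cS(u_0,D)=\Sol$.
\end{proof}

Next we recover the outer estimate~\cite[Theorem~6.2]{Thieu}, together with
an extension of the case of equality found in the proof
of~\cite[Theorem~6.3]{Thieu}.

\begin{theorem}\label{thm:outer}
Assume {\rm(H1)} and let $u\in\Sol$. Put
$F(t)=(C(t)-\dot u(t))\cap\ker A_0$ and $\cK=\cS(0,F)$. Then $\cK$ is closed
and convex in $W^{1,1}$, and
\begin{equation}\label{eq:outer}
\Sol\subset u+\cK .
\end{equation}
Equality holds if $\ker A_0\subset\ker A_1$ and $f(t)\perp\ker A_0$ for
all $t$.
\end{theorem}

\begin{proof}
The sets $F(t)$ are closed and convex, so $\cK$ is convex and, by
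Lemma~\ref{lem:closed}, closed. By~\eqref{eq:D},
\[
D(t)-\dot u(t)=F(t)\cap\ker A_1\cap f(t)^\perp\subset F(t),
\]
with equality under the additional hypotheses. Now apply
Theorem~\ref{thm:formula}.
\end{proof}

Neither of the two hypotheses for equality can be omitted.

\begin{example}\label{ex:strict}
Take $\cH=\mathbb R$, $A_0=0$, $u_0=0$, and $C(t)=[-1,0]$. Let either
$A_1=1$ and $f\equiv0$, or $A_1=0$ and $f\equiv1$. For $u\equiv0$ we have
$r_u\equiv0$ or $r_u\equiv-1$, respectively, so~\eqref{eq:min} holds. In
both cases $D(t)=\{0\}$, whence $\Sol=\{0\}$. But $\cK$ contains the
function $t\mapsto-t$, so the inclusion~\eqref{eq:outer} is strict.
\end{example}

\begin{remark}
Question~2 of~\cite{Thieu} asks for a nonconvex solution set under (H1). By
Theorem~\ref{thm:convex}, there is none. Question~1 is posed there in two
forms, and they have different answers. The hypotheses $A_1=0$ and
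$f(t)\perp\ker A_0$ can be dropped from the convexity theorem. However, by
Example~\ref{ex:strict}, (H1) alone does not give equality
in~\eqref{eq:outer}.
\end{remark}

\section{Conclusions}

All solutions of~\eqref{P} with a given initial value have the same residual
$A_1\dot u+A_0u-f$. Once one solution is fixed, the problem is therefore
equivalent to the inclusion $\dot v(t)\in D(t)$, $v(0)=u_0$, where $D(t)$ is
an affine section of $C(t)$. Boundedness, closedness, convexity, and the
outer estimate follow directly from this description, and the inequality
behind it gives the two sensitivity estimates.

\end{document}
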